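\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Ru}{\overline R}
\newcommand{\Rl}{\underline R}

\begin{document}

\title{Root-$G$ Inference via Order Statistics in Regression Discontinuity Designs with Many Quotas: the $(\log G)^3$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many regression discontinuity designs (RDDs) pool $G$ contests, each of which treats the $k$ highest scoring of its $n$ applicants. This paper determines how well the average effect on the last admitted applicants can be estimated when nothing is assumed to be continuous. We require that contests be independent, that applicants be i.i.d.\ within a contest, and that outcomes be bounded. Each contest has its own unrestricted distribution, so applicants may sort in any way that does not react to the realized scores of their rivals. When $G\to\infty$ and $k/n$ stays away from zero and one, the effect is uniformly estimable at the parametric rate $G^{-1/2}$ if and only if $n$ is at least of order $(\log G)^3$. If also $n/\log G\to\infty$, the minimax error is, up to constant factors,
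\[
G^{-1/2}\exp\left\{(1+o(1))\frac{(\log G)^{3/2}}{3\pi\sqrt{k(n-k)/n}}\right\}.
\]
For a given share of seats, the error that remains with infinitely many contests is exponentially small in $n$, and we find its exponent. The upper bounds are attained by a linear estimator that uses scores only through ranks. The same construction gives a confidence interval and a sign test for manipulation that are valid in finite samples for all within-contest distributions.
\end{abstract}

\noindent KEYWORDS: Regression discontinuity design, order statistics, quotas, sign tests, minimax rates.

\noindent JEL classification codes: C12, C14, C21.

\section{Introduction}

The regression discontinuity design (RDD) compares units on the two sides of a cut-off in a running variable. The comparison is causal when mean potential outcomes are continuous at the cut-off (Hahn et al., 2001), and the main threat to continuity is that units sort themselves (Lee, 2008). Since McCrary (2008), researchers have looked for sorting by testing whether the density of the running variable jumps. Bugni and Canay (2021) show that this can be done under very weak conditions by counting signs among the order statistics nearest to the cut-off; Firmin (2026) gives a related test based on spacings.

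Bugni and Canay also point out two limits of this practice. A continuous density neither implies nor is implied by identification. And useful tests cannot control size uniformly unless the distribution is further restricted (Kamat, 2018; Bertanha and Moreira, 2020). What one would like is precise inference on the effect that remains valid whether or not units sort. This is impossible when the cut-off is fixed in advance. In admissions, grants and hiring, however, it is often the number of seats that is fixed, and the cut-off is itself an order statistic. Applied work pools many such contests and argues informally that their cut-offs are hard to predict (e.g., Kirkeboen et al., 2016).

This paper measures what that argument is worth. We consider $G$ independent contests, each with $k$ seats and $n$ applicants drawn i.i.d.\ from a distribution specific to the contest. Outcomes are bounded, and the distributions are otherwise arbitrary. The target is the average effect on the last admitted applicants. There are four findings.

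First, there are a confidence interval for this effect and a sign test for manipulation that are valid for every $G$, $n$ and $k$ for which they are defined. Neither involves a smoothness constant. Second, the effect is not point identified for fixed $n$, but when a given share of the applicants is admitted the unavoidable error decays exponentially in $n$, with an explicit exponent. Third, and this is the main result, we find the minimax error up to a constant factor and a factor $1+o(1)$ in an exponent, whenever $k/n$ is bounded away from zero and one and $n/\log G\to\infty$. Fourth, under the same condition on $k/n$, three exact thresholds follow as $G\to\infty$:
\begin{center}
\begin{tabular}{ll}
\hline
Minimax error & Necessary and sufficient contest size\\
\hline
$o(1)$ & $n\to\infty$\\
$G^{-1/2+o(1)}$ & $n/\log G\to\infty$\\
$O(G^{-1/2})$ & $\liminf n/(\log G)^3>0$\\
\hline
\end{tabular}
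\end{center}
Contests of polylogarithmic size thus deliver the rate of a randomized experiment with $G$ units. By comparison, the difference between the last admitted and the first rejected applicants attains this rate uniformly only when $n$ is at least of order $G$.

The intuition is that applicants can choose their scores but not their ranks. An applicant at percentile $u$ of the score distribution has rank $1+{\rm Bi}(n-1,u)$. The mean untreated outcome at a given rank is therefore a smoothed version of an arbitrary bounded function, and the smoothing kernel is known. This lets us extrapolate from the rejected applicants to the last admitted one. Extrapolation from one side amplifies noise, and the threshold $(\log G)^3$ marks the point at which the amplification becomes unbounded.

From a technical standpoint, the main task is to show that no estimator, however it uses the scores and the joint distribution of outcomes, does much better than a linear filter of ranks, and then to evaluate the best filter. Several of the tools are borrowed. We remove the scores with Ramsey's theorem, as Moran et al.\ (1985) do for decision trees, and we remove the non-linear information by matching moments, as in Lepski et al.\ (1999). The duality between linear estimators and two-point bounds follows Donoho (1994). Polyanskiy et al.\ (2017) combine such a duality with complex analysis in the population recovery problem. The constant $1/(3\pi)$ comes from the argument behind the Kolmogorov--Szeg\H{o} prediction formula (Grenander and Szeg\H{o}, 1958), which two exact identities make available for order statistics.

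The closest earlier work is Eckles et al.\ (2020). They replace continuity by the assumption that the running variable measures a latent variable with noise of known law, binomial noise being one of their examples, and they choose weights by bounding the worst-case bias; see also Armstrong and Koles\'ar (2018) and Imbens and Wager (2019). Our estimator is of that type. Here the noise is a consequence of the assignment rule, and it is dependent across applicants. Abdulkadiro\u{g}lu et al.\ (2022) and Chen (2021) study capacity-determined cut-offs in a large market under continuity, and Bertanha (2020) pools many cut-offs under smoothness conditions. Canay and Kamat (2018) and Bugni et al.\ (2026) study induced order statistics near a fixed point, again under continuity. To the best of our knowledge, the minimax results in Theorems \ref{thm:fixed}--\ref{thm:thresholds} have no counterpart in this literature.

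Section \ref{sec:setup} describes the design. Section \ref{sec:filter} defines the estimator and the test. Section \ref{sec:results} states the results, first for fixed $n$ and then for large $n$, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Setup and notation}\label{sec:setup}

There are $G$ contests, each with $n$ applicants and $k\in\{1,\dots,n-1\}$ seats. Let $m\equiv n-k$ be the number of rejected applicants. Applicant $i$ in contest $g$ has a record
\[
W_{g,i}=(Z_{g,i},X_{g,i},Y_{g,i}(0),Y_{g,i}(1)),
\]
made of a scalar score, a vector of baseline covariates and two potential outcomes. Applicants are ranked from the lowest score to the highest, with ties broken by an independent lottery. We write $W_{g,[j]}$ for the record of rank $j$, and similarly for its components. These are the induced order statistics.

Ranks $m+1,\dots,n$ are treated, so the observed outcome is
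\[
Y_{g,[j]}=Y_{g,[j]}(1)I\{j>m\}+Y_{g,[j]}(0)I\{j\le m\}.
\]
The data are the scores, covariates and observed outcomes of each contest, listed by rank. The object of interest is
\begin{equation}\label{eq:tau}
\tau\equiv\frac1G\sum_{g=1}^G\big(Y_{g,[m+1]}(1)-Y_{g,[m+1]}(0)\big).
\end{equation}
This is the average loss from withdrawing the last seat of every contest, holding the scores fixed.

\begin{remark}
Suppose instead that treatment were $I\{Z\ge\bar z\}$ for a fixed $\bar z$. Setting $Y(0)=0$ for all units with $Z\ge\bar z$, or setting $Y(0)=1$ for all of them, would produce the same data. With no restriction on the distribution, no average effect on treated units could then be estimated consistently, for any $G$ and $n$.
\end{remark}

\section{Rank filters via induced order statistics}\label{sec:filter}

The $j$th order statistic of $n$ independent uniform variables has density
\begin{equation}\label{eq:beta}
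\beta_j(u)\equiv\beta_{j,n}(u)\equiv n\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j}.
\end{equation}
A \emph{filter} for $(n,k)$ is a real vector $a=(a_0,\dots,a_m)$ with $a_0=1$. Let $|a|_1$ and $|a|_2$ be its $\ell^1$ and $\ell^2$ norms, and define
\begin{equation}\label{eq:b}
K_a(u)\equiv\sum_{i=0}^m a_i\beta_{m+1-i}(u),\qquad b(a)\equiv\frac12\int_0^1|K_a(u)|\,du.
\end{equation}
With $\bar Y_j\equiv G^{-1}\sum_gY_{g,[j]}$, the estimator and its critical value at level $\alpha\in(0,1)$ are
\begin{equation}\label{eq:est}
\hat\tau_a\equiv\sum_{i=0}^m a_i\Big(\bar Y_{m+1-i}-\frac12\Big),\qquad
c_\alpha(a)\equiv b(a)+|a|_1\sqrt{\frac{\log(2/\alpha)}{2G}}.
\end{equation}
For outcomes in $[0,1]$ and a given filter, the procedure has three steps.
\begin{itemize}
\item[] \textbf{Step 1.} Rank the applicants within each contest and average the outcomes rank by rank.
\item[] \textbf{Step 2.} Compute $\hat\tau_a$ and $c_\alpha(a)$.
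\item[] \textbf{Step 3.} Report the interval $\hat\tau_a\pm c_\alpha(a)$.
\end{itemize}

Filters also yield manipulation tests. Fix $1\le\ell\le m$ and a measurable function $t$, with values in $[0,1]$, of the scores and covariates of $\ell$ applicants. For $\ell\le j\le n$, let $T_{g,j}$ be its value at ranks $j-\ell+1,\dots,j$ of contest $g$, and let $\bar T_j$ be the average over contests. Given a filter $a$ for $(n-\ell+1,k)$, with $b(a)$ and $c_\alpha(a)$ computed for that pair, the test is
\begin{equation}\label{eq:test}
\phi\equiv I\left\{\left|\sum_{i=0}^{m-\ell+1}a_i\Big(\bar T_{m+1-i}-\frac12\Big)\right|>c_\alpha(a)\right\}.
\end{equation}
With $\ell=1$ this is a covariate balance test. With $\ell=3$ and
\[
T_{g,j}=I\{Z_{g,[j]}-Z_{g,[j-1]}<Z_{g,[j-1]}-Z_{g,[j-2]}\}
\]
it is a sign test: $T_{g,m+1}$ records whether the nearest neighbor of the best rejected applicant was admitted. This is the count of Bugni and Canay (2021) with one neighbor, centered at that applicant's score. They compare the fraction of positive signs with $1/2$. The test in \eqref{eq:test} compares it with an extrapolation from lower ranks.

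\subsection{Rule for the filter}

We take $a^*$ to be a solution of the convex program
\begin{equation}\label{eq:Ru}
\Ru\equiv\min_a\left\{b(a)+\frac{|a|_1}{2\sqrt G}\right\}.
\end{equation}
The program depends only on $(G,n,k)$, and its solution satisfies $c_\alpha(a^*)\le\sqrt{2\log(2/\alpha)}\,\Ru$.

\begin{remark}\label{rem:first}
The filter $a=(1,-1,0,\dots,0)$ compares the last admitted with the first rejected applicant. Here $\int_0^uK_a=-P\{{\rm Bi}(n,u)=m\}$, and this probability is unimodal in $u$ with its peak at $m/n$. Hence
\[
b(a)=\binom nm\Big(\frac mn\Big)^m\Big(\frac kn\Big)^k\sim\sqrt{\frac{n}{2\pi mk}}\quad\text{as }m,k\to\infty.
\]
This bias is attained when $Z$ is uniform and $Y(0)=I\{K_a(Z)>0\}$. For $n=100$ and $k=50$ it is about $0.080$. The filter $(1,-2,1,0,\dots,0)$ lowers it to about $0.019$ and doubles $|a|_1$.
\end{remark}

\section{Asymptotic framework and formal results}\label{sec:results}

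We use two frameworks. In the first, the size of the contests is fixed. In the second, it grows with their number. Both rest on the following assumption.

\begin{assumption}\label{ass:A}
\leavevmode
\begin{enumerate}[(i)]
\item Contests are independent, and $W_{g,1},\dots,W_{g,n}$ are i.i.d.\ with distribution $P_g$.
\item $Y(0)$ and $Y(1)$ take values in $[0,1]$.
\end{enumerate}
\end{assumption}

The distributions $P_1,\dots,P_G$ need not be related to each other. Scores may have atoms, and densities and conditional means may jump anywhere, including at the quantile where the cut-off is expected to fall. Applicants may know $P_g$, control their scores exactly and choose them on the basis of their potential outcomes. Shocks common to a contest are covered by conditioning on them. The assumption does exclude scores, or numbers of seats, that are set after looking at the realized scores of other applicants.

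Our benchmark is the minimax error
\[
R\equiv R(G,n,k)\equiv\inf_{\hat\tau}\ \sup_{P_1,\dots,P_G}\big(E[(\hat\tau-\tau)^2]\big)^{1/2},
\]
where the infimum is over all measurable functions of the data and the supremum is over all distributions allowed by Assumption \ref{ass:A}.

\subsection{Results for fixed \emph{n}}

The first two results establish validity in finite samples.

\begin{theorem}\label{thm:valid}
Let Assumption \ref{ass:A} hold and let $a$ be any filter. Then
\[
\big(E[(\hat\tau_a-\tau)^2]\big)^{1/2}\le b(a)+\frac{|a|_1}{2\sqrt G}\qquad\text{and}\qquad P\{|\hat\tau_a-\tau|\le c_\alpha(a)\}\ge1-\alpha.
\]
Both statements also hold with $E[\tau]$ in place of $\tau$.
\end{theorem}

\begin{theorem}\label{thm:test}
The test in \eqref{eq:test} has the following properties.
\begin{enumerate}[(a)]
\item Under Assumption \ref{ass:A}(i), $E[\phi]\le\alpha$.
\item Suppose that ranked lists are generated under Assumption \ref{ass:A}(i) and that the records at ranks above $m$ are then altered, keeping the contests independent and the records at ranks $1,\dots,m$ unchanged. If this changes $E[\bar T_{m+1}]$ by more than $2c_\alpha(a)$ in absolute value, then $E[\phi]\ge1-\alpha$.
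\end{enumerate}
\end{theorem}

The null hypothesis in part (a) is the sampling assumption on which the confidence interval rests. It allows a discontinuous density, which does no harm in this design. Part (b) covers, for example, a last admitted applicant whose score is set just above that of the best rejected one. We make no claim of power against every violation of Assumption \ref{ass:A}(i).

The next result compares filters with all other estimators. Define
\begin{equation}\label{eq:Rl}
\Rl\equiv\min_a\left\{\frac{b(a)}n+\frac{|a|_2}{2\sqrt G}\right\}.
\end{equation}

\begin{theorem}\label{thm:fixed}
Let $1\le k\le n-1$.
\begin{enumerate}[(a)]
\item For every $G\ge1$, $\ \Rl/13\le R\le\Ru\le n\Rl$.
\item For fixed $n$ and $k$,
\[
\frac1{26n^2}\binom nk\binom{n+k-1}{2k-1}^{-1}\le\inf_GR\le\limsup_{G\to\infty}R\le\frac12\binom nk\binom{\lfloor m/2\rfloor+k}{k}^{-2}.
\]
\item If $n\to\infty$ and $k/n\to s\in(0,1)$, both bounds in (b) equal $\exp\{-nJ(s)+o(n)\}$, where
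\[
J(s)\equiv(1+s)\log(1+s)-s\log(4s)>0.
\]
\end{enumerate}
\end{theorem}

The upper bound in (b) is about $0.01$ for $(n,k)=(20,10)$ and below $0.0001$ for $(n,k)=(40,20)$. It is $O(1/n)$ even when there is a single seat. Approaching these limits may take an extremely large number of contests, which leads to the second framework.

\subsection{Results for large \emph{n}}

Let
\begin{equation}\label{eq:Lambda}
N\equiv\frac{k(n-k)}n,\qquad \Lambda\equiv\frac{(\log G)^{3/2}}{3\pi\sqrt N}.
\end{equation}
The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
For every $\kappa\in(0,\frac12)$ and $\epsilon\in(0,1)$ there is $C<\infty$ such that, whenever $G\ge2$, $\kappa\le k/n\le1-\kappa$ and $n\ge C\log G$,
\[
C^{-1}e^{(1-\epsilon)\Lambda}\le\sqrt G\,R\le\sqrt G\,\Ru\le Ce^{(1+\epsilon)\Lambda}.
\]
\end{theorem}

No power of $n$ appears in these bounds, unlike in Theorem \ref{thm:fixed}(a). This is what makes the thresholds below exact.

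\begin{theorem}\label{thm:thresholds}
Consider a sequence of designs with $G\to\infty$ and $k/n$ bounded away from zero and one. Then:
\begin{enumerate}[(a)]
\item $R\to0$ if and only if $n\to\infty$.
\item $R=G^{-1/2+o(1)}$ if and only if $n/\log G\to\infty$.
\item $R=O(G^{-1/2})$ if and only if $\liminf n/(\log G)^3>0$.
\end{enumerate}
Under each condition on $n$, the stated rate also holds for $\Ru$, and so is attained by $\hat\tau_{a^*}$.
\end{theorem}

Under the condition in (c), the interval $\hat\tau_{a^*}\pm c_\alpha(a^*)$ has length $O(G^{-1/2})$. For fixed $\ell$, the test in \eqref{eq:test} with the corresponding optimal filter then detects alterations of the kind in Theorem \ref{thm:test}(b) once they exceed a constant multiple of $G^{-1/2}$.

The form of $\Lambda$ has a simple heuristic explanation. Near the cut-off, the randomness of ranks damps an oscillation of frequency $\theta$ in mean outcomes by about $e^{-N\theta^2/2}$. To bring the bias down to the noise level, a filter must supply a further factor $\exp\{-\frac12(\log G-N\theta^2)_+\}$, where $x_+\equiv\max\{x,0\}$. By Jensen's formula, the log gain of a one-sided filter with leading coefficient one has a non-negative average over frequencies. Whatever is removed at low frequencies is therefore added elsewhere, and the amount is
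\[
\frac1{2\pi}\int\frac12(\log G-N\theta^2)_+\,d\theta=\Lambda.
\]

\begin{remark}\label{rem:smooth}
The lower bounds are proved with scores that have infinitely differentiable densities. Knowing that the null hypothesis of a density test holds in every contest would therefore not improve the rates. The bounds do rely on the score distributions being unknown, specific to each contest and otherwise unrestricted. They need not hold for a researcher who knows the applicants' percentiles.
\end{remark}

\begin{remark}
Equal contest sizes are not needed for validity. With a filter $a^g$ for each pair $(n_g,k_g)$, the proof of Theorem \ref{thm:valid} applies to the average of the contest-level estimators. One replaces $b(a)$ by the average of $b(a^g)$ and $|a|_1^2$ by the average of $|a^g|_1^2$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

When many independent contests fill fixed quotas from i.i.d.\ applicants with bounded outcomes, precise inference on the last admitted applicants requires no continuity assumption. If the share of seats is bounded away from zero and one, contests of order $(\log G)^3$ applicants are necessary and sufficient for the parametric rate. The estimator needs only ranks and outcomes, and its weights depend only on $(G,n,k)$.

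Two questions remain open. When $n$ is proportional to $\log G$, Theorem \ref{thm:fixed}(a) determines $R$ up to a factor $13n$ through a convex program, but we have no closed form for the exponent. Our results also treat the contests as separate, and so do not cover centralized mechanisms in which an applicant rejected by one program competes at another.

\appendix
\numberwithin{equation}{section}

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{thm:valid}}

Since $a_0=1$, we have $\hat\tau_a-\tau=G^{-1}\sum_g e_g$, where
\[
e_g\equiv\sum_{i=0}^ma_i\Big(Y_{g,[m+1-i]}(0)-\frac12\Big).
\]
By Lemma \ref{lem:block} with $\ell=1$, $E[e_g]=\int_0^1(\psi_g-\frac12)K_a$ for some $\psi_g$ with values in $[0,1]$. Hence $|E[e_g]|\le b(a)$. The $e_g$ are independent and each lies in an interval of length $|a|_1$. Their average therefore has variance at most $|a|_1^2/(4G)$, which gives the first claim. By Hoeffding's inequality, the average is within $c_\alpha(a)-b(a)$ of its mean with probability at least $1-\alpha$, which gives the second.

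The variable $\hat\tau_a-E[\tau]$ has the same mean as $\hat\tau_a-\tau$, and $\hat\tau_a$ is also an average of independent terms with range at most $|a|_1$. The same argument applies to it. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:test}}

Let $S$ be the sum inside the absolute value in \eqref{eq:test}. In both parts, $S$ is an average of $G$ independent terms with range at most $|a|_1$. Thus $|S-E[S]|\le c_\alpha(a)-b(a)$ with probability at least $1-\alpha$. Under Assumption \ref{ass:A}(i), Lemma \ref{lem:block} gives $E[S]=G^{-1}\sum_g\int_0^1(\psi_g-\frac12)K_a$, with $K_a$ computed for $(n-\ell+1,k)$. So $|E[S]|\le b(a)$ and (a) follows. In (b) only the term $i=0$ of $S$ changes, so $|E[S]|>2c_\alpha(a)-b(a)$. Then $|S|>c_\alpha(a)$ with probability at least $1-\alpha$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:fixed}}

In part (a), the first inequality follows from Lemmas \ref{lem:ramsey} and \ref{lem:rank}, the second from Theorem \ref{thm:valid}, and the third from $|a|_1\le\sqrt n|a|_2$.

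For part (b), let $b_*\equiv\inf_ab(a)$. Part (a) gives $\inf_GR\ge b_*/(13n)$ and $\limsup_GR\le b_*$. Put $v=1-u$. By \eqref{eq:beta}, $\beta_{m+1-i}$ is a positive multiple of $v^{k-1+i}(1-v)^{m-i}$. As $a$ ranges over all filters, $K_a$ therefore ranges over all functions
\[
k\binom nk v^{k-1}h(v),\qquad h\text{ a polynomial},\quad\deg h\le m,\quad h(0)=1.
\]
The classical formula for the $L^2$ distance from one power to the span of others (see Borwein and Erd\'elyi, 1995, Section 4.2) gives, for integers $r\ge1$ and $d\ge0$,
\begin{equation}\label{eq:muntz}
\min_{\deg h\le d,\ h(0)=1}\int_0^1v^{r-1}h(v)^2dv=\frac1r\prod_{i=1}^d\Big(\frac i{r+i}\Big)^2=\frac1r\binom{d+r}{r}^{-2}.
\end{equation}
Taking $h$ to be the square of the minimizer for $r=k$ and $d=\lfloor m/2\rfloor$ yields
\[
2b_*\le\binom nk\binom{\lfloor m/2\rfloor+k}k^{-2}.
\]
Conversely, \eqref{eq:muntz} with $r=2k-1$ and $d=m$, together with $k\ge\sqrt{2k-1}$, gives
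\[
\|K_a\|_2\ge\binom nk\binom{n+k-1}{2k-1}^{-1},
\]
where norms of functions are taken on $[0,1]$. The orthonormal Legendre polynomial of degree $d$ on $[0,1]$ is bounded by $\sqrt{2d+1}$. Since $\deg K_a\le n-1$, the Cauchy--Schwarz inequality gives $\|K_a\|_\infty\le n\|K_a\|_2$. Hence $2b(a)\ge\|K_a\|_2^2/\|K_a\|_\infty\ge\|K_a\|_2/n$, which proves (b).

For part (c), let $H(x)\equiv-x\log x-(1-x)\log(1-x)$. By Stirling's formula, the logarithm of either bound is
\[
nH(s)-n(1+s)H\Big(\frac{2s}{1+s}\Big)+o(n)=-nJ(s)+o(n).
\]
The function $J$ is strictly concave and vanishes at $0$ and $1$, so it is positive in between. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $L\equiv\log G$ and $p\equiv m/n$, so that $N=np(1-p)$ and $\kappa(1-\kappa)n\le N\le n/4$. The symbol $C_0$ denotes constants that depend only on $\kappa$, and $C_1$ denotes constants that may also depend on the parameters $\gamma$ and $\eta$ introduced below. Both may change from line to line. By Theorem \ref{thm:fixed}(a), it suffices to bound $\Ru$ from above and $\Rl$ from below. Both arguments hold for any real $G\ge2$.

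\medskip\noindent\emph{Upper bound.} Fix $\gamma\in(0,1)$ and $\eta\in(0,\kappa/2)$, and set
\[
D\equiv(1+\gamma)(L+2\log n),\qquad w\equiv\sqrt{D/N},\qquad\rho\equiv1-\eta^2w.
\]
If $C$ is large enough, $n\ge CL$ implies $w\le\eta^3$ and $n\ge4/\eta$. In particular $\rho\ge\frac12$. Let $\varphi(\theta)\equiv\frac12(D-N\theta^2)_+$ on $[-\pi,\pi]$, extended periodically, and let
\[
\lambda\equiv\frac1{2\pi}\int_{-\pi}^\pi\varphi(\theta)\,d\theta=\frac{D^{3/2}}{3\pi\sqrt N}.
\]
For complex $|z|<1/\rho$ define
\[
\Psi(z)\equiv\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{\mathrm i\theta}+\rho z}{e^{\mathrm i\theta}-\rho z}\varphi(\theta)\,d\theta,\qquad
A(z)\equiv(1-z)^2e^{\lambda-\Psi(z)}=\sum_{i\ge0}a_iz^i.
\]
The $a_i$ are real because $\varphi$ is even, and $a_0=1$ because $\Psi(0)=\lambda$. We use the filter $a=(a_0,\dots,a_m)$. Since ${\rm Re}\,\Psi\ge0$ on $|z|<1/\rho$, Cauchy's estimate bounds the $i$th coefficient of $e^{\lambda-\Psi}$ by $e^\lambda\rho^i$. Thus
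\begin{equation}\label{eq:coef}
|a_i|\le9e^\lambda\rho^i.
\end{equation}

We first bound $|a|_1$. For $|z|=1$ and $|\theta|\le w$ we have $|e^{\mathrm i\theta}-\rho z|\ge1-\rho=\eta^2w$, and so
\[
|1-z|\le w+|e^{\mathrm i\theta}-\rho z|+(1-\rho)\le3\eta^{-2}|e^{\mathrm i\theta}-\rho z|.
\]
Differentiating under the integral gives $|1-z|^2|\Psi'(z)|\le18\eta^{-4}\lambda$. Therefore $|A'(z)|\le(4+18\eta^{-4}\lambda)e^\lambda$ on the unit circle. By the Cauchy--Schwarz inequality and Parseval's identity,
\begin{equation}\label{eq:l1}
|a|_1\le1+\Big(\sum_{i\ge1}i^{-2}\Big)^{1/2}\Big(\sum_{i\ge1}i^2a_i^2\Big)^{1/2}\le C_1(1+\lambda)e^\lambda.
\end{equation}

We next bound $K_a(u)$ for $|u-p|\le\eta$. The function ${\rm Re}\,\Psi(e^{\mathrm i\theta})$ is the convolution of $\varphi$ with the Poisson density of radius $\rho$. At $x\in[-\pi,\pi]$ that density is at most $\pi(1-\rho)/(2x^2)$, so its mass outside $[-\eta w,\eta w]$ is at most $\pi\eta$. Since $\varphi$ takes values in $[0,D/2]$ and has Lipschitz constant $Nw$,
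\[
{\rm Re}\,\Psi(e^{\mathrm i\theta})\ge\varphi(\theta)-\eta Nw^2-\pi\eta D/2\ge\varphi(\theta)-3\eta D.
\]
For $|\theta|\le\pi$ let $\bar\theta\equiv\min\{|\theta|,w\}$. We have $(n-1)u(1-u)\ge(1-C_0\eta)N$ and $1-\cos\theta\ge(1-w^2)\bar\theta^2/2$. Using $|1-u+ue^{\mathrm i\theta}|^2=1-2u(1-u)(1-\cos\theta)$, we obtain
\[
|1-u+ue^{\mathrm i\theta}|^{n-1}\le\exp\{-(n-1)u(1-u)(1-\cos\theta)\}\le\exp\{-N\bar\theta^2/2+C_0\eta D\}.
\]
Now $\varphi(\theta)+N\bar\theta^2/2=D/2$ for every $\theta$. Lemma \ref{lem:identities}(a) therefore gives
\begin{equation}\label{eq:near}
|K_a(u)|\le4n\exp\{\lambda-D/2+C_0\eta D\}.
\end{equation}

For $|u-p|>\eta$, let $B\sim{\rm Bi}(n-1,u)$, so that $K_a(u)=n\sum_ia_iP\{B=m-i\}$. The mean of $B$ is at distance at least $\eta n/2-1\ge\eta n/4$ from $[m-\eta n/2,m]$. Split the sum at $i=\eta n/2$. By \eqref{eq:coef} and Hoeffding's inequality,
\begin{equation}\label{eq:far}
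|K_a(u)|\le9ne^\lambda\big(e^{-\eta^2n/8}+e^{-\eta^3wn/2}\big)\le18ne^{\lambda-D/2},
\end{equation}
where the last step uses $n\ge4D/w^2$ and $w\le\eta^3$.

Given $\gamma$, choose $\eta$ so that $(1+\gamma)(\frac12-C_0\eta)\ge\frac12$, with $C_0$ as in \eqref{eq:near}. Then \eqref{eq:near} and \eqref{eq:far} give $b(a)\le9e^\lambda G^{-1/2}$. With \eqref{eq:l1}, this shows that $\sqrt G\,\Ru\le C_1(1+\lambda)e^\lambda$. Finally,
\[
L+2\log n\le\max\{(1+\gamma)L,\ (2+2/\gamma)\log n\},
\]
and $(\log n)^{3/2}/\sqrt N\le C_0$. Hence $\lambda\le(1+\gamma)^3\Lambda+C_1$. Taking $(1+\gamma)^3<1+\epsilon$ proves the upper bound.

\medskip\noindent\emph{Lower bound.} Fix $\eta\in(0,\kappa/2)$ and now set $w\equiv\sqrt{L/N}$, so that $\Lambda=wL/(3\pi)$. If $C$ is large enough, then $w\le\eta$. Let $a$ be any filter, let $A(z)\equiv\sum_{i=0}^ma_iz^i$, and let
\[
M\equiv\sqrt G\,b(a)/n+|a|_2/2.
\]
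Then $\|K_a\|_1\le2nMe^{-L/2}$ and $|a|_2\le2M$.

We show that $A$ is small on an arc just inside the unit circle. Take $z=e^\zeta$ with $\zeta=-w^2+\mathrm i\theta$ and $|\theta|\le w$. By Lemma \ref{lem:identities}(b),
\[
A(z)=\int_0^1K_a(u)h_z(u)\,du,\qquad h_z(u)\equiv z^{m+1}(1-u+uz)^{-(n+1)}.
\]
Uniformly in $u\in[0,1]$ and $|\zeta|\le\frac12$,
\[
\log(1-u+ue^\zeta)=u\zeta+\tfrac12u(1-u)\zeta^2+O(|\zeta|^3).
\]
Taking real parts, and using $u(1-u)\le p(1-p)+|u-p|$ and $nw^2\le C_0L$, we get
\begin{align*}
\log|h_z(u)|&\le nw^2(u-p)+\tfrac12nu(1-u)\theta^2+C_0nw^3+1\\
&\le\tfrac12N\theta^2+nw^2\big\{(u-p)+\tfrac12|u-p|\big\}+C_0\eta L+1\\
&\le\tfrac12N\theta^2+C_0L\{(u-p)_++\eta\}+1.
\end{align*}
For $j\le m+1$, Hoeffding's inequality gives
\[
\int_{p+\eta}^1\beta_j\le P\{{\rm Bi}(n,p+\eta)\le m\}\le e^{-2n\eta^2},
\]
so $\int_{p+\eta}^1|K_a|\le2\sqrt nMe^{-2n\eta^2}$. Splitting the integral for $A(z)$ at $p+\eta$ yields
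\[
|A(z)|\le2nMe^{1+N\theta^2/2}\big(e^{-L/2+C_0\eta L}+e^{C_0L-2n\eta^2}\big).
\]
If $C$ is large enough, the second term in parentheses is smaller than the first. Hence
\begin{equation}\label{eq:arc}
\log\frac{|A(e^{-w^2+\mathrm i\theta})|}M\le\log(11n)+C_0\eta L-\frac12(L-N\theta^2)\qquad\text{for }|\theta|\le w.
\end{equation}

Since $A(0)=1$, Jensen's formula shows that the mean of $\log(|A|/M)$ over the circle $|z|=e^{-w^2}$ is at least $-\log M$. On the arc $|\theta|\le w$ we use \eqref{eq:arc}. On the rest of the circle we use $\log x\le x$ and the fact that the mean of $|A|$ over the whole circle is at most $|a|_2\le2M$. This gives
\[
-\log M\le2+\frac w\pi\big\{\log(11n)+C_0\eta L\big\}-\Lambda.
\]
If $\log n\le\eta L$, then $w\log n\le3\pi\eta\Lambda$. Otherwise $w\log n\le(\log n)^{3/2}/\sqrt{\eta N}\le C_1$. In both cases $\log M\ge(1-C_0\eta)\Lambda-C_1$. Choosing $C_0\eta\le\epsilon$ and minimizing over $a$ gives
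\begin{equation}\label{eq:Rl-bound}
\sqrt G\,\Rl\ge e^{-C_1}e^{(1-\epsilon)\Lambda},
\end{equation}
which completes the proof. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:thresholds}}

If $n\to\infty$, the filter in Remark \ref{rem:first} shows that $\Ru\to0$. If $n$ is bounded along a subsequence, Theorem \ref{thm:fixed}(b) keeps $R$ away from zero along it. This proves (a).

Let $L\equiv\log G$. If $n/L\to\infty$, then $\Lambda=o(L)$, and Theorem \ref{thm:main} shows that both $R$ and $\Ru$ equal $G^{-1/2+o(1)}$. For the converse, suppose that $n/L$ is bounded along a subsequence. We claim that $\sqrt GR\ge G^c$ eventually along it, for some $c>0$.

When $n\le L/8$, Theorem \ref{thm:fixed}(b) gives $R\ge4^{-n}/(26n^2)$, which exceeds $G^{-1/4}$ for large $G$. When $n>L/8$, take $C$ from Theorem \ref{thm:main} with $\epsilon=\frac12$ and define $G'$ by $\log G'=\min\{L,n/C\}$. By \eqref{eq:Rl}, $\sqrt G\,\Rl$ is non-decreasing in $G$, so it is bounded below by the right-hand side of \eqref{eq:Rl-bound} evaluated at $G'$. Both $\log G'$ and $N$ are of exact order $L$, and hence so is the value of $\Lambda$ at $G'$. Since $R\ge\Rl/13$, this proves the claim and (b).

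If $\liminf n/L^3>0$, then $\Lambda$ is bounded and Theorem \ref{thm:main} gives $\Ru=O(G^{-1/2})$. Conversely, suppose that $R=O(G^{-1/2})$. The claim above forces $n/L\to\infty$. Theorem \ref{thm:main} then forces $\Lambda$ to be bounded, which proves (c). $\blacksquare$

\section{Auxiliary results}

\begin{lemma}\label{lem:block}
Let $W_{[1]},\dots,W_{[n]}$ be the ranked records of an i.i.d.\ sample, and let $t$ be a measurable function of $\ell<n$ records with values in $[0,1]$. There is $\psi:[0,1]\to[0,1]$ such that, for all $\ell\le j\le n$,
\[
E[t(W_{[j-\ell+1]},\dots,W_{[j]})]=\int_0^1\psi(s)\beta_{j-\ell+1,\,n-\ell+1}(s)\,ds.
\]
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $Z$ and let $V$ be the uniform lottery number. The variable $U\equiv F(Z-)+V\{F(Z)-F(Z-)\}$ is uniform, and ranking by $U$ agrees almost surely with the ranking in the text. Given the order statistics of $U$, the ranked records are independent, and $W_{[j]}$ has the conditional law of $W$ given $U=U_{(j)}$ (Bhattacharya, 1974). The conditional mean of $t$ is therefore $\bar t(U_{(j-\ell+1)},\dots,U_{(j)})$, for a function $\bar t$ with values in $[0,1]$ that does not depend on $j$.

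On $0<u_1<\dots<u_\ell<1$, these $\ell$ order statistics have density
\[
\frac{n!\,u_1^{j-\ell}(1-u_\ell)^{n-j}}{(j-\ell)!\,(n-j)!}=\beta_{j-\ell+1,\,n-\ell+1}(s)\cdot\frac{n!\,(u_1+1-u_\ell)^{n-\ell}}{(n-\ell+1)!},\qquad s\equiv\frac{u_1}{u_1+1-u_\ell}.
\]
Let $\nu$ be the measure whose density is the last factor, which does not depend on $j$. The variables $U_{(j-\ell+1)}$ and $1-U_{(j)}$ are sums of $j-\ell+1$ and $n+1-j$ distinct uniform spacings. So $s$ has density $\beta_{j-\ell+1,\,n-\ell+1}$ under the displayed law. That density is positive on $(0,1)$, and it follows that $\nu$ is a probability measure under which $s$ is uniform. Take $\psi(s)\equiv E_\nu[\bar t\mid s]$.
\end{proof}

The next two lemmas concern the following \emph{rank experiment}. Its parameters are measurable functions $\mu_1,\dots,\mu_G:[0,1]\to[0,1]$. Each applicant in contest $g$ has a uniform variable $U$, an outcome $Y(1)=1$, and an outcome $Y(0)$ that is Bernoulli with mean $\mu_g(U)$ given $U$. Applicants are independent and are ranked by $U$. Only $y=(Y_{g,[j]}(0):g\le G,\ j\le m)$ is observed. Let $R_0$ be the minimax root mean squared error for $\tau$ in this experiment.

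\begin{lemma}\label{lem:ramsey}
$R\ge R_0$.
\end{lemma}

\begin{proof}
Let $\hat\tau$ be an estimator in the original problem. We only use distributions with constant covariates, $Y(1)=1$ and binary $Y(0)$. We may then regard $\hat\tau$ as a function of the $Gn$ ranked scores and of $y$, and assume that it takes values in $[0,1]$.

Given positive integers $z_1<\dots<z_{Gn}$, assign the first $n$ to contest 1, the next $n$ to contest 2, and so on. Let $\bar\tau(z,y)\equiv E[\hat\tau(z+V,y)]$, where $V$ has i.i.d.\ coordinates with an infinitely differentiable density supported in $(0,1)$. Fix $\delta>0$ and color the set $\{z_1,\dots,z_{Gn}\}$ by the vector $(\lfloor\bar\tau(z,y)/\delta\rfloor)_{y\in\{0,1\}^{Gm}}$. There are finitely many colors. By Ramsey's theorem, there is an infinite set of integers all of whose subsets of size $Gn$ have the same color. On these subsets, $|\bar\tau(z,y)-\tilde\tau(y)|\le\delta$ for a single function $\tilde\tau$ with values in $[0,1]$.

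Take $GK$ elements of that set and divide them into $G$ consecutive groups $z_{g,1}<\dots<z_{g,K}$. Given any $\mu_1,\dots,\mu_G$, generate the rank experiment, and give each applicant in contest $g$ the score $z_{g,\lceil KU\rceil}$ plus an independent draw from the smooth density. These records satisfy Assumption \ref{ass:A}.

Except on an event of probability at most $Gn^2/K$, determined by the variables $U$, no two applicants in a contest share the value of $\lceil KU\rceil$. Off that event the two rankings agree, and the added draws, listed by rank, are i.i.d.\ given all $U$ and $Y(0)$. Jensen's inequality for these draws gives
\[
E[(\hat\tau-\tau)^2]\ge E[(\tilde\tau(y)-\tau)^2]-2\delta-Gn^2/K,
\]
where the right-hand side refers to the rank experiment. Take the supremum over $\mu_1,\dots,\mu_G$, and then let $K\to\infty$ and $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:rank}
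$R_0\ge\Rl/13$.
\end{lemma}

\begin{proof}
Put $\sigma\equiv1/(2\sqrt G)$. When every $\mu_g$ equals $\frac12$, $\tau$ is independent of $y$ and has standard deviation $\sigma$. Hence $R_0\ge\sigma$.

We first choose a perturbation. Give $L^1[0,1]\times\mathbf R^m$ the norm $\|h\|_1/m+\sigma|v|_2$. The distance from $(\beta_{m+1},0)$ to the subspace $\{(\sum_{i=1}^mv_i\beta_{m+1-i},v):v\in\mathbf R^m\}$ is
\begin{equation}\label{eq:dist}
d\equiv\min_a\left\{\frac{2b(a)}m+\sigma|(a_1,\dots,a_m)|_2\right\}\ge\Rl-\sigma.
\end{equation}
By the Hahn--Banach theorem, some linear functional of norm at most one vanishes on the subspace and equals $d$ at $(\beta_{m+1},0)$. Its first component is a function $f$ such that, with $F_j\equiv\int_0^1f\beta_j$,
\[
\|f\|_\infty\le1/m,\qquad F_{m+1}=d,\qquad\sum_{j\le m}F_j^2\le\sigma^2.
\]

We next choose two priors. Bernstein's inequality states that $|h'(0)|\le m\max_{[-1,1]}|h|$ for polynomials $h$ of degree at most $m$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on $[-1,1]$, of total variation at most $m$, with $\int h\,d\omega=h'(0)$ for all such $h$. Taking $h=1$ shows that its positive and negative parts $\omega_\pm$ have equal mass, which is at most $m/2$. Let $\Pi_\pm$ be the probability measure obtained from $\omega_\pm/m$ by placing the remaining mass at zero. Then $\Pi_\pm\{0\}\ge\frac12$ and $\Pi_+-\Pi_-=\omega/m$. Under prior $\pm$, draw $\xi_1,\dots,\xi_G$ i.i.d.\ from $\Pi_\pm$ and set $\mu_g=(1+\xi_gmf)/2$.

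Code the observed outcomes of one contest as $x\in\{-1,1\}^m$. Given $\xi_g=\xi$, the probability of $x$ is
\[
2^{-m}E\Big[\prod_{j\le m}\big(1+\xi mf(U_{(j)})x_j\big)\Big].
\]
This is a polynomial in $\xi$ of degree at most $m$, with derivative $2^{-m}m\sum_{j\le m}F_jx_j$ at zero. The two marginal laws $Q_\pm$ of $x$ therefore satisfy
\[
Q_+(x)-Q_-(x)=2^{-m}\sum_{j\le m}F_jx_j,\qquad Q_-(x)\ge2^{-m-1}.
\]
Their $\chi^2$ divergence is at most $2\sum_{j\le m}F_j^2\le1/(2G)$. For the $G$-fold products it is at most $e^{1/2}-1<1$, so the total variation distance between the products is at most $\frac12$.

Under prior $\pm$, $\tau$ is an average of $G$ i.i.d.\ binary variables. Its standard deviation is at most $\sigma$, and its means $\tau_\pm$ satisfy $|\tau_+-\tau_-|=d/2$. For any estimator $\tilde\tau$,
\[
\max_\pm E_\pm[(\tilde\tau-\tau_\pm)^2]\ge\frac{(\tau_+-\tau_-)^2}4\sum_y\min\{Q_+^{\otimes G}(y),Q_-^{\otimes G}(y)\}\ge\frac{d^2}{32}.
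\]
Risk averaged over a prior is at most the maximal risk, so Minkowski's inequality gives $d/6\le R_0+\sigma\le2R_0$. By \eqref{eq:dist}, $\Rl\le d+\sigma\le13R_0$.
\end{proof}

\begin{lemma}\label{lem:identities}
Let $a$ be a filter.
\begin{enumerate}[(a)]
\item If $A$ is analytic on a neighborhood of the closed unit disk and its first $m+1$ Taylor coefficients are $a_0,\dots,a_m$, then
\[
K_a(u)=\frac n{2\pi}\int_{-\pi}^\pi A(e^{\mathrm i\theta})(1-u+ue^{\mathrm i\theta})^{n-1}e^{-\mathrm im\theta}\,d\theta.
\]
\item For ${\rm Re}\,z>0$,
\[
\sum_{i=0}^ma_iz^i=z^{m+1}\int_0^1\frac{K_a(u)}{(1-u+uz)^{n+1}}\,du.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:beta} and \eqref{eq:b}, $K_a(u)/n$ is the coefficient of $z^m$ in $A(z)(1-u+uz)^{n-1}$. This gives (a). For real $z>0$, the substitution $v=uz/(1-u+uz)$ in $\int_0^1\beta_j(v)\,dv=1$ gives
\[
\int_0^1\beta_j(u)(1-u+uz)^{-(n+1)}du=z^{-j}.
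\]
Both sides are analytic on ${\rm Re}\,z>0$, so the identity holds there. Take $j=m+1-i$, multiply by $a_iz^{m+1}$ and sum over $i$ to obtain (b).
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abdulkadiro\u{g}lu, A., Angrist, J. D., Narita, Y. and Pathak, P. A. (2022). Breaking ties: Regression discontinuity design meets market design. \emph{Econometrica}, 90.

Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica}, 86.

Bertanha, M. (2020). Regression discontinuity design with many thresholds. \emph{Journal of Econometrics}, 218.

Bertanha, M. and Moreira, M. J. (2020). Impossible inference in econometrics: Theory and applications. \emph{Journal of Econometrics}, 218.

Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. \emph{Annals of Statistics}, 2.

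Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

Bugni, F. A. and Canay, I. A. (2021). Testing continuity of a density via $g$-order statistics in the regression discontinuity design. \emph{Journal of Econometrics}, 221.

Bugni, F. A., Canay, I. A. and Kim, D. (2026). Approximating an ideal experiment with induced order statistics. arXiv:2603.07255.

Canay, I. A. and Kamat, V. (2018). Approximate permutation tests and induced order statistics in the regression discontinuity design. \emph{Review of Economic Studies}, 85.

Chen, J. (2021). Nonparametric treatment effect identification in school choice. arXiv:2112.03872.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22.

Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

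Firmin, W. T. (2026). Testing density discontinuity using spacings. arXiv:2611.16199.

Grenander, U. and Szeg\H{o}, G. (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.

Hahn, J., Todd, P. and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica}, 69.

Imbens, G. and Wager, S. (2019). Optimized regression discontinuity designs. \emph{Review of Economics and Statistics}, 101.

Kamat, V. (2018). On nonparametric inference in the regression discontinuity design. \emph{Econometric Theory}, 34.

Kirkeboen, L. J., Leuven, E. and Mogstad, M. (2016). Field of study, earnings, and self-selection. \emph{Quarterly Journal of Economics}, 131.

Lee, D. S. (2008). Randomized experiments from non-random selection in U.S. House elections. \emph{Journal of Econometrics}, 142.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113.

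McCrary, J. (2008). Manipulation of the running variable in the regression discontinuity design: A density test. \emph{Journal of Econometrics}, 142.

Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. \emph{Journal of the ACM}, 32.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proceedings of the Conference on Learning Theory}.

\endgroup
\end{document}
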